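# UNIMODAL ESTIMATION OF NEARLY UNIMODAL DENSITIES: THE OPTIMAL CONSTANT IN THE $\mathbb L^1$-RISK

Claude

*Autonomous unpublished manuscript*

Suppose that an arbitrary density $f$ on the line is estimated, from $n$ i.i.d. observations, by a unimodal density. We look for the smallest $C$ such that the $\mathbb L^1$-risk can be bounded by $C\|f-g\|_1+o(1)$ for every unimodal density $g$, with a remainder that may depend on $g$ but not on $f$. When the mode of $g$ is prescribed, the answer is 2 and the Grenander estimator attains it. We prove that when the mode is unknown the answer is exactly $5/2$, while Birgé's minimum distance choice of the mode gives exactly 3. The upper bound is nonasymptotic and needs no smoothness or tail assumption. Its remainder is the risk at $g$ of the Grenander estimator that knows the mode of $g$, plus $17n^{-1/2}$. The estimator is obtained by rounding a taut string at random to a unimodal histogram. We do not give an efficient algorithm for the rounding.

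*Key words and phrases.* Unimodal densities, Grenander estimator, misspecification, approximation factor, taut string.

**1. Introduction.** The estimator of Grenander (1956) adapts very well to the shape of a unimodal density [Birgé (1989)], but it has to be given the position of the mode. Birgé (1997) removed this requirement. He computes the Grenander estimator for every position of the mode and keeps the one whose distribution function is closest to the empirical one. If the true density is unimodal, this raises the $\mathbb L^1$-risk by at most $6n^{-1/2}$. In that case, knowing the mode is worth very little.

The last section of Birgé (1997) deals with a density $f$ that is only close to being unimodal. It shows that, for a known mode, the bias of the Grenander estimator is at most twice the distance from $f$ to the model. For an unknown mode it states no constant and refers to a technical report [Birgé (1987b)], which we have not seen. This suggests a question. *Is the mode still worth very little when unimodality is only approximate, and what is then the best constant in front of the distance to the model?* We call this constant the approximation factor; Definition 1 makes it precise.

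The best factor that we know of for a unimodal estimator with unknown mode is 3. This is the constant of the minimum distance methods of Yatracos (1985) and Devroye and Lugosi (2001). Baraud, Halconruy and Maillard (2022) obtained it, with adaptive remainders, for many shape constraints including unimodality.

Optimal factors have mostly been studied for other models. Chan, Diakonikolas, Servedio and Sun (2014) proved a lower bound of 2 for histograms. For finite models and bounds that hold with high probability, Bousquet, Kane and Moran (2019) showed that the worst-case factor is 3 if the estimator has to belong to the model and 2 otherwise. For the risk, Mahalanabis and Štefankovič (2008) found that a random choice between two densities has factor 2. Aamand, Aliakbarpour, Chen and Silwal (2025) obtained $3-2/N$ for $N$ densities and showed that no constant below 3 works for all finite models. Any improvement on 3 for unimodal densities must therefore use their geometry.

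We construct a unimodal estimator $\hat f_n$ such that, for $n\ge5$, every density $f$ and every unimodal density $g$,

$$\mathbb E_f\|\hat f_n-f\|_1\le \tfrac52\|f-g\|_1+R_n(g)+17n^{-1/2}.\tag{1.1}$$

Here $R_n(g)$ is the risk of the Grenander estimator based on a sample from $g$ and on the mode of $g$. The main points are the following.

1. No estimator with unimodal values, randomized or not, satisfies such a bound with a constant below $5/2$, for any remainder that tends to zero and does not depend on $f$.
2. When $f$ is unimodal, (1.1) retains the conclusion of Birgé (1997): the risk exceeds that of the Grenander estimator with known mode by $O(n^{-1/2})$.
3. The best factor with a known mode is 2, and the factor of Birgé's estimator is exactly 3. Half of this increase is thus unavoidable, and half comes from the method.
4. If the estimator is allowed to have several modes, the factor 2 is attained without knowledge of the mode.

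The construction has two steps. The first is the taut string of Hartigan and Hartigan (1985) and Davies and Kovac (2004). We show that its derivative $u$ is essentially as close as $f$ to every unimodal density. The second step is the main one. We prove that any histogram density $u$ can be replaced by a random unimodal density whose mean distance to *each* unimodal density $g$ is at most $\frac32\|u-g\|_1$.

All our statements concern the risk, and we make no claim about bounds that hold with high probability. The law of the rounded histogram comes from a separation argument, so that our estimator does not compete with Birgé's for ease of computation. The constant 17 has not been optimized.

**2. Construction and risk bounds.** From now on, $\|\cdot\|$ is the $\mathbb L^1$-norm. The observations $X_1,\dots,X_n$ are i.i.d. with an arbitrary density $f$. Their empirical measure is $P_n$ and their empirical distribution function is $F_n$. Let $\mathcal U_m$ be the set of densities that are nondecreasing on $(-\infty,m)$ and nonincreasing on $(m,\infty)$, and let $\mathcal U=\bigcup_m\mathcal U_m$.

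If $m$ is not an observation, let $\tilde F_n^m$ be the greatest convex minorant of $F_n$ on $(-\infty,m]$ and its least concave majorant on $[m,\infty)$. The derivative $\tilde f_n^m$ is the Grenander estimator with mode $m$. We have

$$\tilde F_n^m(x)\le F_n(x-)\ \text{ for }x\le m,\qquad \tilde F_n^m(x)\ge F_n(x)\ \text{ for }x\ge m,\tag{2.1}$$

with equality at $m$ and at the jumps of $\tilde f_n^m$. For $g\in\mathcal U$, let $R_n(g)$ be the infimum of $\mathbb E_g\|\tilde f_n^m-g\|$ over the modes $m$ of $g$. It is classical that $R_n(g)\to0$ for every $g\in\mathcal U$. Explicit bounds are in Birgé (1989).

DEFINITION 1. A sequence of density estimators $\hat f_n$, possibly randomized, has *approximation factor $C$ over a class $\mathcal F$* if, for each $g\in\mathcal F$,

$$\limsup_{n\to\infty}\ \sup_f\big\{\mathbb E_f\|\hat f_n-f\|-C\|f-g\|\big\}\le0,$$

where the supremum is over all densities.

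The uniformity in $f$ is essential. For fixed $f$, projecting a consistent estimator onto $\mathcal F$ gives the constant 1 in the limit, but it gives no guarantee for a given $n$.

DEFINITION 2. Let $n\ge5$ and $h=2n^{-1/2}$. Consider the continuous functions $T$ that equal 0 on $(-\infty,X_{(1)}]$, equal $1-h$ on $[X_{(n)},\infty)$, are linear between consecutive observations, and satisfy

$$i/n-h\le T(X_{(i)})\le(i-1)/n,\qquad 1\le i\le n.$$

The *taut string* $T_n$ is the one whose graph over $[X_{(1)},X_{(n)}]$ is shortest. We put $u_n=T_n'/(1-h)$.

At an inner observation, the slope of $T_n$ can increase only if the upper constraint is active, and it can decrease only if the lower one is active. Otherwise a small move of that vertex would shorten the graph. A maximal interval $[X_{(i)},X_{(j)}]$ of negative slope would therefore start at the value $0$ or $i/n-h$ and end at the value $1-h$ or $(j-1)/n$, which is impossible. Hence $u_n$ is a density, and

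$$F_n(x)-h\le T_n(x)\le F_n(x-)\qquad\text{for all }x.\tag{2.2}$$

Equality holds on the right where $T_n'$ jumps up and on the left where $T_n'$ jumps down.

The histogram $u_n$ need not be unimodal. It is corrected by means of the following result, which is proved in Section 3.

THEOREM 1. *Let a compact interval be divided into finitely many intervals of positive length. Let $u$ be a histogram density on this partition and let $\mathcal H$ be the set of unimodal histogram densities on it. There is a probability $\nu$ on $\mathcal H$ such that*

$$\int\|v-g\|\,\nu(dv)\le\tfrac32\|u-g\|\qquad\text{for all }g\in\mathcal U.\tag{2.3}$$

DEFINITION 3. Apply Theorem 1 to $u_n$ and to the partition of $[X_{(1)},X_{(n)}]$ by the observations. The estimator $\hat f_n$ is a histogram drawn from $\nu$.

If $\nu$ is viewed as the law of the vector of cell masses, the admissible $\nu$ form a nonempty compact set, which has a closed graph as a function of the order statistic. We can therefore choose $\nu$ as a measurable function of the order statistic.

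THEOREM 2. *For $n\ge5$, every density $f$ and every $g\in\mathcal U$,*

$$\mathbb E_f\|\hat f_n-f\|\le\tfrac52\|f-g\|+R_n(g)+17n^{-1/2},\tag{2.4}$$

$$\mathbb E_f\|u_n-f\|\le2\|f-g\|+R_n(g)+12n^{-1/2}.\tag{2.5}$$

Together with Theorem 3 of Section 4, this answers our question.

COROLLARY 1. *The smallest approximation factor over $\mathcal U$ is $5/2$ for estimators with values in $\mathcal U$, and 2 for unrestricted density estimators.*

The proof of Theorem 2 compares $u_n$ with a Grenander estimator built from an unobserved sample.

LEMMA 1. *Let $g\in\mathcal U_m$. Let $(X_i,Y_i)$ be i.i.d. pairs such that $X_i$ has density $f$, $Y_i$ has density $g$ and $\mathbb P[X_i\ne Y_i]=\|f-g\|/2$. Let $\tilde g_n$ be the Grenander estimator with mode $m$ based on $Y_1,\dots,Y_n$. Then, for $n\geq5$,*

$$\mathbb E\|u_n-\tilde g_n\|\le\|f-g\|+(8+\pi)n^{-1/2}.$$

PROOF. Let $Q_n$ be the empirical measure of the $Y_i$, and define two signed measures by

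$$\alpha(I)=Q_n(I)-\int_Ig,\qquad D(I)=Q_n(I)-\int_I\tilde g_n.$$

*Step 1.* Take $T_n'$ and $\tilde g_n$ right-continuous. Let $J$ be one of the finitely many maximal intervals on which $T_n'>\tilde g_n$, and let $x<x'$ be its end points. We include $x$ in $J$ if and only if $T_n'$ jumps up at $x$, and $x'$ if and only if $T_n'$ jumps down at $x'$. The intervals $J$ remain disjoint.

If $x\notin J$, then $\tilde g_n$ jumps down at $x$, so that $x\ge m$. If $x'\notin J$, then $\tilde g_n$ jumps up at $x'$, so that $x'\le m$. At most one end point is thus missing. If none is missing, (2.2) gives $\int_JT_n'=P_n(J)-h$. If one is missing, (2.2) gives $\int_JT_n'\le P_n(J)$, and (2.1) applied to the $Y_i$ gives $\int_J\tilde g_n\ge Q_n(J)$. In both cases,

$$\int_J(T_n'-\tilde g_n)\le(P_n-Q_n)(J)+[D(J)-h]_+.$$

Summing over $J$, we get

$$\int(T_n'-\tilde g_n)_+\le\frac1n\#\{i:X_i\ne Y_i\}+\sum_J[D(J)-h]_+.\tag{2.6}$$

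*Step 2.* The point $m$ and the jumps of $\tilde g_n$ divide the line into intervals $\Phi$. We take them of the form $[\cdot,\cdot)$ to the left of $m$ and $(\cdot,\cdot]$ to its right. By (2.1), $D(\Phi)=0$, and $D(I)\le0$ for every subinterval $I$ of $\Phi$ that extends to the end of $\Phi$ nearest to $m$. This has two consequences.

First, for a given $J$, at most one of the numbers $D(J\cap\Phi)$ is positive. Hence $J$ has a subinterval $J'$, possibly empty, which lies in a single $\Phi$ and satisfies

$$D(J)\le D(J')\le\alpha(J')+\int_{J'}(g-\tilde g_n)_+.$$

Second, since $g$ is monotone on $\Phi$, the interval $\Phi'=\Phi\cap\{g>\tilde g_n\}$ satisfies $D(\Phi')\le0$. This means that $\int_\Phi(g-\tilde g_n)_+\le-\alpha(\Phi')$.

The function $t\mapsto(t-h/2)_+$ is superadditive on $[0,\infty)$. It follows that

$$\sum_J[D(J)-h]_+\le\sum_J[\alpha(J')-h/2]_++\sum_\Phi[-\alpha(\Phi')-h/2]_+.\tag{2.7}$$

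Let $\xi$ be any signed measure such that $|\alpha(I)-\xi(I)|\le h/2$ for all intervals $I$. The two sums on the right of (2.7) are at most the masses of the positive and negative parts of $\xi$, respectively. So (2.7) is at most the total variation of $\xi$.

*Step 3.* To construct $\xi$, we may apply the distribution function of $g$ and assume that the $Y_i$ are uniform on $[0,1]$. Write $\alpha(t)=\alpha([0,t])$. The process

$$M(t)=\alpha(t)+\int_0^t\frac{\alpha(w)}{1-w}\,dw$$

is a martingale with $\mathbb EM(1)^2=1/n$ [Shorack and Wellner (1986), Chapter 6]. The mean total variation of the integral is at most

$$n^{-1/2}\int_0^1\Big(\frac w{1-w}\Big)^{1/2}dw=\frac\pi2n^{-1/2}.$$

Let $M^\circ$ be the step process that starts from 0 and jumps to the current value of $M$ whenever it is at distance at least $h/4$ from it. Its jumps $\Delta_j$ are increments of $M$ between successive stopping times, so that

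$$\mathbb E\sum_j|\Delta_j|\le\frac4h\,\mathbb E\sum_j\Delta_j^2\le\frac4{nh}=2n^{-1/2}.$$

Since $|M-M^\circ|\le h/4$, we can take $\xi([0,t])=\alpha(t)-M(t)+M^\circ(t)$. The mean total variation of $\xi$ is at most $(2+\pi/2)n^{-1/2}$.

Finally, $u_n-T_n'$ is nonnegative with integral $h$. Therefore

$$\|u_n-\tilde g_n\|=2\int(u_n-\tilde g_n)_+\le2\int(T_n'-\tilde g_n)_++4n^{-1/2},$$

and the lemma follows by taking expectations in (2.6). □

PROOF OF THEOREM 2. Let $m$ be a mode of $g$ and use the coupling of Lemma 1. Inequality (2.3) holds for all unimodal densities at once, hence for $\tilde g_n$. Conditioning on both samples, we get

$$\mathbb E\|\hat f_n-\tilde g_n\|\le\tfrac32\mathbb E\|u_n-\tilde g_n\|\le\tfrac32\|f-g\|+\tfrac32(8+\pi)n^{-1/2}.$$

Add $\mathbb E\|\tilde g_n-g\|+\|g-f\|$ and take the infimum over $m$. Since $\frac32(8+\pi)<16.72$, this gives (2.4). The same triangle inequality applied directly to Lemma 1 gives (2.5). □

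REMARK. The randomness can be taken from the sample itself. The distance $\|v-g\|$ is a constant plus a sum of 1-Lipschitz functions of the $n-1$ cell masses of $v$. If $\nu$ is replaced by the empirical law of $n!$ independent draws, the largest change over $g$ in the left side of (2.3) therefore has mean at most $(n-1)/(2\sqrt{n!})$. Choose a list of $n!$ histograms that achieves this bound, again as a measurable function of the order statistic. Select one of them by the vector of ranks, which is uniform and independent of the order statistic. This nonrandomized estimator also satisfies (2.4), because (2.4) is trivial for $n\le72$ and the additional error is below $0.28n^{-1/2}$ for $n>72$.

**3. Rounding a histogram to a unimodal density.** By duality, Theorem 1 reduces to a problem on plane sets. A similar passage to weighted sums of distances is used by Bousquet, Kane and Moran (2019). We begin with the plane problem.

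Let $S=[0,1]\times[0,\infty)$. For $z=(x,a)\in S$, we call $a$ the *level* of $z$. We write $|Z|$ for the area of $Z$. A bounded subset of $S$ is called *unimodal* if its horizontal sections are intervals that shrink as the level increases. Up to a null set, it is then the region under the graph of a unimodal function.

Let $\ell_0$ and $\rho_0$ be continuous functions on $S$ that are nondecreasing in $a$ and vanish for $a=0$. Assume that $\ell_0$ is nonincreasing in $x$ and vanishes for $x=1$, and that $\rho_0$ is nondecreasing in $x$ and vanishes for $x=0$. Given $\lambda>0$, put

$$\ell=\ell_0+\lambda a(1-x),\qquad\rho=\rho_0+\lambda ax,\qquad s=\ell+\rho,\qquad\Lambda(Z)=\int_Zs.\tag{3.1}$$

We think of $s$ as a cost per unit of area.

LEMMA 2. *For every bounded Borel set $U\subset S$ with $|U|=1$, there is a unimodal set $Z$ with $|Z|=1$ and $\Lambda(Z)\le\frac32\Lambda(U)$.*

PROOF. We build two unimodal sets of area 1, one leaning to the left and one to the right, and we bound a weighted average of their costs.

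*Step 1: The first set.* The sets

$$V(\sigma,\tau)=\{\ell\le\sigma,\ \rho\le\tau\}$$

are unimodal. They depend continuously in measure on $(\sigma,\tau)$, since the level curves of $\ell$ and $\rho$ are null sets.

For $t>0$, the set $\{s=t\}$ is the graph of a positive continuous function of $x$. Along this graph, $\rho$ increases strictly from $0$ to $t$. Indeed, for two of its points with $x<x'$, either $a\le a'$ and $\rho$ increases, or $a>a'$ and $\ell$ decreases. Each pair of positive values of $(\ell,\rho)$ is thus taken at exactly one point, and by compactness this point depends continuously on the pair.

Let $b_t$ be the lowest level on the arc $\{s=t,\ t/3\le\rho\le2t/3\}$. It is a continuous function of $t$. Put

$$B_t=V(2t/3,2t/3)\cap\{a\le b_t\},$$

$$W_t=B_t\cup V(2t/3,t/3),\qquad W_t'=B_t\cup V(t/3,2t/3).$$

We have $s\le t$ on $B_t$, for otherwise we could move down from a point of $B_t$ to a point of the arc with level below $b_t$. Hence $W_t$ and $W_t'$ are unimodal sets on which $s\le t$. Their areas vary continuously from $0$ to $\infty$. Choose $t$ such that the smaller area is 1. After dividing $\ell$ and $\rho$ by $t$, and reflecting $[0,1]$ if necessary, we may assume that $t=1$ and, dropping the index, that

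$$|W|=1\le|W'|.$$

Let $z_0=(x_0,b)$ be a lowest point of the arc. Then $s(z_0)=1$, and both $\ell(z_0)$ and $\rho(z_0)$ are at least $1/3$. Define the compact set

$$E=\{x\ge x_0,\ a\ge b,\ s\le2/3\}.$$

On $E$ we have $\rho\ge1/3$, so that $E\subset V(1/3,2/3)$. Moreover,

$$\{s\le2/3\}\setminus E\subset W.\tag{3.2}$$

Indeed, such a point belongs to $B$ if $a\le b$. If $a>b$, then $x<x_0$, so that $\ell\ge1/3$ and the point belongs to $V(2/3,1/3)$.

If $E$ is empty, then $s>2/3$ outside $W$, and

$$\Lambda(W)-\Lambda(U)=\int_{W\setminus U}(s-1)+\int_{U\setminus W}(1-s)\le\tfrac12\Lambda(U).$$

We may therefore assume that $E$ is not empty.

*Step 2: The second set.* The minimum $s^*$ of $s$ on $E$ lies in $[1/3,2/3]$. It is attained at a point $z^*=(x^*,b)$, which belongs to $B$. For $s^*\le t\le2/3$, let $E_t=E\cap\{s\le t\}$ and consider the pair

$$\Big(\max_{E_t}\ell,\ \max_{E_t}\rho\Big).\tag{3.3}$$

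Both coordinates are nondecreasing in $t$, and the pairs lie between $(\ell(z^*),\rho(z^*))$ and $(1/3,2/3)$. Filling the gaps by segments, we obtain a continuous path $(\sigma_\gamma,\tau_\gamma)$, $s^*\le\gamma\le1$, between these two points. It has nondecreasing coordinates, satisfies $\sigma_\gamma+\tau_\gamma=\gamma$ and contains all the pairs (3.3). Put $V_\gamma=V(\sigma_\gamma,\tau_\gamma)$. Then $z^*\in V_\gamma$, and $s\le\gamma$ on $V_\gamma$.

Let $\mathcal Y$ be the class of unimodal subsets of $B$ whose nonempty sections contain $x^*$. The corresponding functions form a convex compact subset of $\mathbb L^1$. On this subset, $\int_Y(s-\gamma)$ is continuous and strictly convex, because $s$ is strictly increasing in $a$. It therefore has a minimizer $Y_\gamma$, which is unique up to null sets and continuous in measure with respect to $\gamma$.

The set $Y_\gamma\cup V_\gamma$ is unimodal. For $\gamma=s^*$ it is contained in $B$, since $V(\ell(z^*),\rho(z^*))$ has no point above the level of $z^*$. For $\gamma=1$ we have $Y_1=B$, and the set is $W'$. We can thus fix $\gamma\in[s^*,1]$ such that

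$$Z=Y_\gamma\cup V_\gamma\quad\text{has area }1.$$

Let $\theta$ be the infimum of $s$ on $E\setminus V_\gamma$, with $\theta=2/3$ if this set is empty. Note that $\theta\ge s^*$.

Suppose that $\theta<2/3$. For $\theta<t\le2/3$, the set $E_t$ is not contained in $V_\gamma$, so the pair (3.3) lies beyond $(\sigma_\gamma,\tau_\gamma)$ on the path. Letting $t$ decrease to $\theta$, we find by compactness that $\tau_\gamma\le\theta$ and that some $z_1\in E_\theta$ has $\ell(z_1)\ge\sigma_\gamma\ge\gamma-\theta$. Thus, if $\theta<2/3$, there is a point $z_1\in E$ with

$$1/3\le\rho(z_1)\le2\theta-\gamma,\qquad\ell(z_1)\le\theta-1/3.\tag{3.4}$$

*Step 3: The weights.* Let $q$ be the largest number in $[0,1]$ such that, with $p=1-q$ and $\bar\gamma=p\gamma+q$,

$$q(1-s^*)\le s^*/2\qquad\text{and}\qquad\bar\gamma\le3\theta/2.\tag{3.5}$$

The value $1/4$ satisfies the first condition because $s^*\ge1/3$. It satisfies the second trivially if $\theta=2/3$, and by (3.4) otherwise. Hence $q\ge1/4$. Define $y$ by $q(1-y)=y/2$, so that

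$$1/3\le y\le s^*\le\gamma.$$

We claim that, for any point $z'=(x',a')$,

$$x'\le x^*,\quad a'\le b,\quad s(z')\ge\bar\gamma\qquad\Longrightarrow\qquad\rho(z')\le y.\tag{3.6}$$

By monotonicity, $\rho(z')\le\rho(z^*)\le s^*$. This settles the case $y=s^*$.

If $y<s^*$, then $q<1$ and the first inequality in (3.5) is strict. Since $q$ is maximal, we must have $\bar\gamma=3\theta/2<1$, and (3.4) applies. Now

$$\ell(z')\ge\bar\gamma-s^*\ge\theta/2>\theta-1/3\ge\ell(z_1).$$

The level of $z_1$ is at least that of $z'$, so $z_1$ must lie to the right of $z'$. Consequently

$$\rho(z')\le\rho(z_1)\le2\theta-\gamma=\tfrac43\bar\gamma-\gamma.$$

Since $\bar\gamma=p(\gamma-y)+3y/2$ and $p\le3/4$, the right side is at most $y$. This proves (3.6).

*Step 4: Comparison with a random set.* Let $\Gamma$ be a random variable in $[\gamma,1]$ such that

$$p\,\mathbb P[\Gamma\ge c]=\min\Big\{p,\ q\,\frac{1-c}{c-\gamma}\Big\}\qquad\text{for }\gamma<c\le1.\tag{3.7}$$

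Let $Y'$ be the set of points $(x,a)\in B$ such that $s\le\Gamma$ on the whole segment from $(x,a)$ to $(x^*,a)$. Put $Z'=Y'\cup V_\gamma$. The set $Y'$ belongs to $\mathcal Y$ and contains $V_\gamma\cap\{a\le b\}$. Since $s\le\gamma$ on $V_\gamma$ and $Y_\gamma$ is a minimizer,

$$\int_Z(s-\gamma)\le\int_{Y_\gamma}(s-\gamma)+\int_{V_\gamma\cap\{a>b\}}(s-\gamma)\le\int_{Z'}(s-\gamma).$$

We take the expectation and use $|Z|=|W|=|U|$. This gives

$$p\Lambda(Z)+q\Lambda(W)-\Lambda(U)\le\int_{S\setminus U}L+\int_UK,\tag{3.8}$$

where, with $s=s(z)$,

$$L(z)=p\,\mathbb P[z\in Z']\,(s-\gamma)-q(1-s)\mathbf 1_{\{z\in W\}},$$

$$K(z)=p\,\mathbb P[z\notin Z']\,(\gamma-s)+q(1-s)\mathbf 1_{\{z\notin W\}}.$$

It remains to show that $L\le0$ and $K\le s/2$ everywhere. Then (3.8) shows that one of $Z$ and $W$ has cost at most $\frac32\Lambda(U)$.

*Step 5: The pointwise bounds.* The second term of $L$ is never positive. If the first is positive, then $s>\gamma$, so that $z\notin V_\gamma$ and $z\in B\subset W$. In that case $\mathbb P[z\in Z']\le\mathbb P[\Gamma\ge s]$, and (3.7) gives $L\le0$.

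For $K$ there are three cases.

(a) If $s\ge2/3$, then $K\le(1-s)_+\le s/2$.

(b) If $z\in E$, then $q(1-s)\le s/2$ by (3.5). This is enough unless the first term of $K$ is positive. If it is, then $z\notin V_\gamma$, so that $s\ge\theta$, and $K\le\bar\gamma-s\le s/2$ by (3.5).

(c) Let $s<2/3$ and $z=(x,a)\notin E$. By (3.2), $K=p\,\mathbb P[z\notin Z'](\gamma-s)$. We may assume that $K>0$. We show that there is a number $c>y$ with

$$\gamma\le c\le s+y\qquad\text{and}\qquad p\,\mathbb P[z\notin Z']\le1-\frac y{2(c-y)}.\tag{3.9}$$

If $a>b$, take $c=1$. The second inequality holds because its right side is $p$. For the first, note that $x<x_0$, so that $s\ge\ell(z_0)=1-\rho(z_0)\ge1-y$, by (3.6) applied to $z_0$.

If $a\le b$, the segment from $z$ to $(x^*,a)$ lies in $B$. Let $c\le1$ be the maximum of $s$ on this segment, attained at $z'$. The event $z\notin Z'$ implies $\Gamma<c$. Since $K>0$, it follows from (3.7) that $c>\bar\gamma\geq\gamma$ and that

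$$p\,\mathbb P[z\notin Z']\le1-q\,\frac{1-\gamma}{c-\gamma}\le1-q\,\frac{1-y}{c-y}=1-\frac y{2(c-y)}.$$

If $x\le x^*$, then $\ell(z')\le\ell(z)\le s$, and $\rho(z')\le y$ by (3.6). If $x>x^*$, then $\rho(z')\le\rho(z)\le s$ and $\ell(z')\le\ell(z^*)\le1/3\le y$. In both cases $c\le s+y$, which proves (3.9).

By (3.9), $\gamma-s\le y$ and $0<c-y\le s$. Therefore

$$K\le y\Big(1-\frac y{2s}\Big)=\frac s2-\frac{(s-y)^2}{2s}\le\frac s2.\qquad\square$$

PROOF OF THEOREM 1. We may assume that the interval is $[0,1]$. The probabilities on $\mathcal H$ form a weakly compact set, and each $g$ imposes a closed condition on $\nu$. It is therefore enough to consider finitely many densities $g_j$, with modes $m_j$. By separation in finite dimension, it is then enough to find, for given weights $p_j\ge0$ with sum 1, some $v\in\mathcal H$ such that

$$A(v)\le\tfrac32A(u),\qquad\text{where }A(v)=\tfrac12\sum_jp_j\|v-g_j\|=\sum_jp_j\int(v-g_j)_+.$$

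Let $\bar\ell$ and $\bar\rho$ be obtained by averaging, with respect to $x$ over each cell, the functions

$$\sum_jp_j\mathbf 1_{\{x<m_j,\ g_j(x)\le a\}}\qquad\text{and}\qquad\sum_jp_j\mathbf 1_{\{x>m_j,\ g_j(x)\le a\}}.$$

Both are nondecreasing in $a$. The first is nonincreasing in $x$, the second is nondecreasing in $x$, and their sum $\bar s$ is at most 1. For a density $v$ on $[0,1]$, put

$$\bar A(v)=\int_0^1\int_0^{v(x)}\bar s(x,a)\,da\,dx.$$

Then $\bar A=A$ on histograms. If $v$ is unimodal, the histogram $\bar v$ of its cell averages belongs to $\mathcal H$, and $A(\bar v)\le\bar A(v)$ by Jensen's inequality.

Extend $\bar\ell$ and $\bar\rho$ by zero outside $S$. For small $\varepsilon>0$, let $\ell_0(x,a)$ be the average of $\bar\ell$ over $[x,x+\varepsilon]\times[a-\varepsilon,a]$, and let $\rho_0(x,a)$ be the average of $\bar\rho$ over $[x-\varepsilon,x]\times[a-\varepsilon,a]$. These functions satisfy the assumptions preceding (3.1), and $s_0=\ell_0+\rho_0\le\bar s$. Apply Lemma 2 with $\lambda=\varepsilon^{1/2}$ to the region under $u$. We get a unimodal density $v$ on $[0,1]$ such that

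$$\int_0^1\int_0^{v(x)}s_0\,da\,dx+\frac\lambda2\int v^2\le\frac32\Big[A(u)+\frac\lambda2\int u^2\Big].$$

In particular, $\int v^2=O(\varepsilon^{-1/2})$. By the Cauchy–Schwarz inequality, $v$ has mass $O(\varepsilon^{1/4})$ within distance $\varepsilon$ of the end points of the cells. At all other points $x$, we have $s_0(x,a)\ge\bar s(x,a-\varepsilon)$. Hence

$$A(\bar v)\le\bar A(v)\le\tfrac32A(u)+O(\varepsilon^{1/4}).$$

Let $\varepsilon$ tend to 0 and use the compactness of $\mathcal H$. □

**4. Optimality of the constants.** Put $d(r)=\|\tilde F_n^r-F_n\|_\infty$. Birgé's estimator with tolerance $\eta$ is $\tilde f_n^r$, where $r$ is any point with $d(r)\le\inf_td(t)+\eta$. Lemma 1 of Birgé (1997) implies that, for any $r$ and $t$ that are not observations,

$$\|\tilde f_n^r-\tilde f_n^t\|\le2\max\{d(r),d(t)\}.\tag{4.1}$$

THEOREM 3. (i) *If a sequence of estimators with values in $\mathcal U$, randomized or not, has factor $C$ over $\mathcal U$, then $C\ge5/2$.*

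(ii) *The Grenander estimator $\tilde f_n^m$ has factor 2 over $\mathcal U_m$, and no sequence of density estimators has a smaller one.*

(iii) *Birgé's estimator, with any tolerance $\eta_n\to0$, has factor 3 over $\mathcal U$ and no smaller one.*

Part (ii) is included for comparison. Its upper bound comes from the contraction property of the Grenander estimator [compare Birgé (1987a), Proposition 1]. The three lower bounds hide the departure from the model in oscillations that are too fine for the sample to detect. This device is taken from Chan, Diakonikolas, Servedio and Sun (2014), Bousquet, Kane and Moran (2019) and Aamand, Aliakbarpour, Chen and Silwal (2025). We use it in the following form.

LEMMA 3. *Let $u$ and $g$ be histogram densities on $[0,1]$ with $|u-g|\le\beta g$, where $0<\beta<1/2$. If $\hat f_n$ has factor $C$ over a class containing $g$, then*

$$(1-2\beta)\limsup_n\mathbb E_u\|\hat f_n-g\|\le(C-1)\|u-g\|.\tag{4.2}$$

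PROOF. Take a partition on whose cells $u$ and $g$ are constant, and cut each cell into $N$ equal intervals. Let $A_N$ consist of the first fraction $\beta$ of each of these intervals. Then

$$f_N=g+\beta^{-1}(u-g)\mathbf 1_{A_N}$$

is a density, $f_N\le2g$ and $\|f_N-g\|=\|u-g\|$. Integrating separately over $A_N$ and its complement gives

$$\|\hat f_n-f_N\|\ge\|\hat f_n-g\|+\|u-g\|-2\int_{A_N}|\hat f_n-g|.$$

Fix $n$ and let $N\to\infty$. In the weak-star topology of $\mathbb L^\infty[0,1]$, we have $f_N\to u$ and $\mathbf 1_{A_N}\to\beta$. These sequences are uniformly bounded, so their tensor products converge in the same sense. Hence

$$\mathbb E_{f_N}\|\hat f_n-g\|\to\mathbb E_u\|\hat f_n-g\|,\qquad\mathbb E_{f_N}\int_{A_N}|\hat f_n-g|\to\beta\,\mathbb E_u\int_0^1|\hat f_n-g|.$$

The supremum in Definition 1 is therefore at least $(1-2\beta)\mathbb E_u\|\hat f_n-g\|-(C-1)\|u-g\|$. □

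PROOF OF THEOREM 3. All the densities constructed below vanish outside $[0,1]$. They depend on a parameter $\varepsilon$, and they satisfy the assumption of Lemma 3 with $\beta\to0$ as $\varepsilon\to0$. For $0<w<1/4$, let $I_1=[0,w]$, $I_2=[1-w,1]$ and $J=(w,1-w)$. Let $e_i$ be the uniform density on $I_i$.

(i) Cut $I_i$ into $k$ equal intervals $I_{ij}$, with uniform densities $e_{ij}$. Put $\kappa=1-2\varepsilon$ and

$$u=\kappa+\varepsilon(e_1+e_2),\qquad g_{ij}=\kappa+\varepsilon(e_i+e_{ij}).$$

Thus $g_{ij}$ removes one bump of $u$ and places its mass on a small part of the other bump. It is unimodal, and $\|u-g_{ij}\|=2\varepsilon$.

Let $v\in\mathcal U$, let $\delta_{ij}=\|v-g_{ij}\|/2$, and let $\delta$ be the average of these $2k$ numbers. The integrals of $v$ and $g_{ij}$ over any set differ by at most $\delta_{ij}$. In particular,

$$\int_J(v-\kappa)\le\delta,\qquad\int_{I_i}(v-\kappa)\le2\varepsilon+\delta\quad(i=1,2).$$

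Since $v$ is unimodal, its mean value on one of the $I_i$ is at most its mean value on $J$. By symmetry, let this be $I_2$. Then $\int_{I_2}(v-\kappa)\le2w\delta$. Comparing $v$ with $g_{2j}$ on $I_2$ and with $g_{1j}$ on $I_{1j}$, we get

$$\delta_{2j}\ge2\varepsilon-2w\delta,\qquad\delta_{1j}\ge\varepsilon-\int_{I_{1j}}(v-\kappa).$$

Adding these and averaging over $j$ gives $2\delta\ge3\varepsilon-2w\delta-(2\varepsilon+\delta)/k$. This holds for every value $v$ of the estimator. Averaging (4.2) over the $g_{ij}$ therefore yields

$$C-1\ge(1-2\beta)\,\frac{3-2/k}{2+2w+1/k}.$$

Let $\varepsilon\to0$, and then $w\to0$ and $k\to\infty$.

(ii) Let $g\in\mathcal U_m$ and use the coupling and notation of Lemma 1. Consider a maximal interval $I$ on which $\tilde f_n^m>\tilde g_n$. Include its left end point if and only if $\tilde f_n^m$ jumps up there, and its right end point if and only if $\tilde f_n^m$ jumps down there. At a missing end point, $\tilde g_n$ jumps in the opposite direction.

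Let $D'$ be the analogue of $D$ for $P_n$ and $\tilde f_n^m$. By (2.1), $D'\le D$ on the half-line preceding $I$, and $D'\ge D$ on the union of this half-line with $I$. Thus $D'(I)\ge D(I)$, that is, $\int_I(\tilde f_n^m-\tilde g_n)\le(P_n-Q_n)(I)$. Summing over $I$, we obtain $\mathbb E\|\tilde f_n^m-\tilde g_n\|\le\|f-g\|$. Hence

$$\mathbb E_f\|\tilde f_n^m-f\|\le2\|f-g\|+\mathbb E\|\tilde g_n-g\|,\tag{4.3}$$

and the last term tends to 0 and does not depend on $f$.

For the lower bound we may take $m=0$. Let $g_1$ be uniform on $[0,1]$, let $g_2$ equal $1+\varepsilon$ on $[0,1/2]$ and $1-\varepsilon$ on $(1/2,1]$, and let $u=(g_1+g_2)/2$. Every density $v$ satisfies

$$\|v-g_1\|+\|v-g_2\|\ge\|u-g_1\|+\|u-g_2\|.$$

By (4.2), $C-1\ge1-2\beta$, and we let $\varepsilon\to0$.

(iii) Let $g\in\mathcal U_m$, let $F$ and $G$ be the distribution functions of $f$ and $g$, and put $\zeta_n=\|F_n-F\|_\infty$. The function $G+\sup(F_n-G)$ is a concave majorant of $F_n$ on $[m,\infty)$, and $G-\sup(G-F_n)$ is a convex minorant on $(-\infty,m]$. Therefore

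$$d(m)\le\sup(F_n-G)+\sup(G-F_n)\le\tfrac12\|f-g\|+2\zeta_n.\tag{4.4}$$

The inequality $\mathbb P[\zeta_n>t]\le2e^{-2nt^2}$ of Massart (1990) gives $\mathbb E\zeta_n\le[\pi/(2n)]^{1/2}$. By (4.1), (4.3) and (4.4), the risk of Birgé's estimator is thus at most

$$3\|f-g\|+R_n(g)+(8\pi/n)^{1/2}+2\eta_n.$$

For the lower bound, put $\varepsilon'=(1-3w)\varepsilon$, $\kappa=1-\varepsilon-\varepsilon'$ and

$$u=\kappa+\varepsilon e_1+\varepsilon'e_2,\qquad g=\kappa+(\varepsilon+\varepsilon')e_2,$$

so that $\|u-g\|=2\varepsilon$. Let the sample come from $u$. Applying (4.4) to the decreasing density $\kappa+(\varepsilon+\varepsilon')e_1$ gives $d(0)\le\varepsilon'+2\zeta_n$. For $r\ge1/2$, the function $\tilde F_n^r$ is convex on $[0,1/2]$ and vanishes at 0, so that

$$d(r)\ge F_n(w)-2wF_n(1/2)\ge(1-2w)\varepsilon-2\zeta_n.$$

With probability tending to 1, the selected mode is therefore smaller than $1/2$. On this event the estimate $v$ is nonincreasing on $[1/2,1]$. Put $\delta=\|v-g\|/2$. Comparing the mean values of $v$ on $I_2$ and on $[1/2,1-w]$, we get

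$$\varepsilon+\varepsilon'-\delta\le\int_{I_2}(v-\kappa)\le\frac{w}{1/2-w}\,\delta.$$

Hence $\delta\ge(1-2w)(2-3w)\varepsilon$, and (4.2) gives

$$C-1\ge(1-2\beta)(1-2w)(2-3w).$$

Letting $\varepsilon\to0$ and then $w\to0$ shows that $C\ge3$. □

REMARK. The inequality for $\delta$ in the proof of (i) also shows that the constant $3/2$ in Theorem 1 cannot be lowered, even if $\nu$ is allowed to charge all of $\mathcal U$.
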